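# Harmonic rigidity of passive dynamic couplings and time-varying flow control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based designs for output agreement place on each edge of a network an internal model that is passive with respect to its steady states. The model and its storage function may be nonlinear. This paper determines which steady states such a model can have. For a time-invariant, locally Lipschitz controller of order $d$ with radially unbounded storage, the recurrent unforced outputs lie in an affine space of trigonometric polynomials of dimension at most $d$. An affine controller of no larger order therefore generates all of them. Lossless models that satisfy a controllability condition are shown to be linear oscillators followed by a convex best response. The results are applied to inventory networks with smooth, strongly convex flow costs. There, any passive edge controllers are matched or outperformed in average cost, for every trigonometric demand and at no larger order, by best-response controllers that start at zero and use neither communication nor demand measurements. A passive controller of finite order can route all biased sinusoidal demands of given frequencies optimally if and only if the cost is quadratic on every edge that lies on a cycle.

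## 1 Introduction

Output agreement under time-varying disturbances requires the couplings of a network to keep producing a signal after their input has vanished. Bürger and De Persis [1], building on Pavlov and Marconi [2], showed that for incrementally passive nodes it is enough to place an incrementally passive internal model on each edge. They also observed that passivity with respect to the steady state alone suffices. Their theorem admits nonlinear internal models with arbitrary regular storage functions, but they note that such models are hard to design. For time-varying signals they construct one when the steady-state flow is linear in the state of the exosystem. This covers a class of identical nodes, and optimal routing with quadratic costs.

The present paper asks *which signals a passive internal model can generate at all*. Without passivity, an oscillator with a nonlinear output map generates any Lipschitz periodic waveform. One might expect that a suitable input map and storage function would make it passive. This turns out to be impossible unless the waveform has finitely many harmonics, however many states are added.

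The contributions are as follows. All of them concern time-invariant, locally Lipschitz controllers of finite order with radially unbounded storage.

- We prove that the recurrent steady states at which a controller of order $d$ is passive lie in an affine space of trigonometric polynomials of dimension at most $d$, and that every shift-invariant space of this kind occurs (Theorem 1).
- Nonlinearity can still influence *which* steady state is selected. We describe this freedom for lossless controllers under a controllability condition (Theorem 2).
- For scalar nodes with increasing polynomial damping, forced by sinusoids of one frequency whose sum is nonzero, passive couplings can reach agreement only if the nodes are affine or identical up to constants (Proposition 2).
- For inventory networks with $C^2$ strongly convex costs and trigonometric demand, we give decentralized couplings that dominate all passive edge controllers of the same orders (Theorem 3). For biased sinusoidal demands, we characterize the costs that allow exactly optimal routing (Theorem 4).

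The paper is organized as follows. Section 2 formulates the problem and proves the rigidity theorem. Section 3 treats lossless internal models, and Section 4 polynomial nodes. Section 5 discusses earlier work. Distribution control is the subject of Section 6. One proof is deferred to the appendix.

**Notation:** The graph $\mathcal G$ is connected and simple, with $n\ge2$ nodes, $m$ edges and incidence matrix $B$. Range and null space are written $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and $e_i$ is a coordinate vector. The shift is $(S_tf)(s)=f(s+t)$. A *trigonometric polynomial* is a finite sum of sinusoids of arbitrary frequencies, zero included. For almost periodic signals,
$$M[f]=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau f(t)\,dt,\qquad \langle f,g\rangle=M[f^\top g],\qquad \|f\|^2=\langle f,f\rangle .$$
Shifts are isometries, so
$$S_{t_j}f\to g\quad\Longrightarrow\quad S_{-t_j}g\to f. \tag{1}$$

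## 2 Problem formulation and necessary conditions

As in [1], systems on the nodes with inputs $u_i$ and outputs $y_i$ are coupled to controllers on the edges with inputs $v_k$ and outputs $\lambda_k$ through
$$u=(B\otimes I)\lambda,\qquad v=-(B\otimes I)^\top y. \tag{2}$$
Output agreement means $v\to0$. A *controller of order $d$* is a system
$$\dot\eta=\phi(\eta,v),\qquad \lambda=\psi(\eta,v),\qquad \eta\in\mathbb R^d,\quad v,\lambda\in\mathbb R^p, \tag{3}$$
with $\phi$ and $\psi$ locally Lipschitz. It may describe one edge, or all edges together with any communication between them.

**Definition 1.** A *free response* of (3) is the output $\mu=\psi(\eta(\cdot),0)$ of a solution of $\dot\eta=\phi(\eta,0)$ that is defined and bounded on $\mathbb R$. It is a *steady state* if it is recurrent, that is, $S_{t_j}\mu\to\mu$ pointwise along some sequence $t_j\to+\infty$.

Periodic and almost periodic free responses are steady states. By Poincaré's recurrence theorem, so is the output of almost every trajectory of any compactly supported invariant measure, chaotic or not.

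**Definition 2.** The controller is *passive at* a steady state $\mu$ if there is a $C^1$ function $W:\mathbb R\times\mathbb R^d\to[0,\infty)$ such that $\inf_tW(t,\eta)\to\infty$ as $|\eta|\to\infty$ and
$$\frac{\partial W}{\partial t}+\frac{\partial W}{\partial\eta}\phi(\eta,v)\le(\psi(\eta,v)-\mu(t))^\top v\qquad\text{for all }t,\eta,v. \tag{4}$$
It is *steady-state passive* if it is passive at each of its steady states.

Both hypotheses used in [1] imply (4), with $W(t,\eta)=W_k(\eta,\eta^w(t))$ in the notation of that paper. Incremental passivity with a regular storage function (Assumption 3 of the arXiv version) gives (4) at every steady state. The weaker Assumption 3a gives it at the steady states that the controller is designed to produce.

### 2.1 Necessary conditions

A *harmonic space* is a finite-dimensional, shift-invariant affine space $\mathcal A$ of trigonometric polynomials. We write $\mathcal A=a+\mathcal T$, where $\mathcal T$ is linear and $a\perp\mathcal T$. The element $a$ has least norm in $\mathcal A$, so it is shift invariant and hence constant.

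Let $Df=\dot f$ and $Cf=f(0)$. On $\mathcal T$ the operator $D$ is skew-symmetric and $e^{tD}=S_t$. Define $C^*:\mathbb R^p\to\mathcal T$ by $\langle C^*v,f\rangle=v^\top f(0)$ for $f\in\mathcal T$.

The key observation is that passivity forces a superposition principle.

**Lemma 1.** *Let (3) be passive at steady states $\mu_0,\dots,\mu_N$ that are recurrent along a common sequence $t_j$. Then every convex combination $\mu=\sum_i\alpha_i\mu_i$ is a free response.*

*Proof.* The right-hand side of (4) is affine in $\mu$. Hence (4) holds for $\mu$ with the storage function $W=\sum_i\alpha_iW_i$. Connect the controller to the test system
$$\dot v=-v-\psi(\eta,v)+\mu(t).$$
Along any solution starting at $t=0$,
$$\frac{d}{dt}\Big(W+\frac12|v|^2\Big)\le-|v|^2 .$$
Thus $(\eta,v)$ exists and is bounded on $[0,\infty)$, and $v\in L^2$.

Free responses are bounded and Lipschitz in time. It follows that $\dot\eta$ and $\dot v$ are bounded, and then that $\dot v$ is Lipschitz. Barbalat's lemma gives first $v\to0$ and then $\dot v\to0$. Therefore $\psi(\eta,v)-\mu\to0$.

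By the Arzelà–Ascoli theorem, a subsequence of $S_{t_j}\eta$ converges locally uniformly on $\mathbb R$ to a bounded solution of $\dot\eta=\phi(\eta,0)$. Its output is $\lim_jS_{t_j}\mu=\mu$. ∎

**Theorem 1.** *Let $\mathcal K\ne\emptyset$ be the set of steady states at which a controller of order $d$ is passive. Then the affine hull of $\mathcal K$ is a harmonic space of dimension at most $d$.*

*Conversely, every harmonic space $\mathcal A=a+\mathcal T$ is the set of steady states of the incrementally passive controller*
$$\dot\theta=D\theta+C^*v,\qquad\lambda=a+C\theta,\qquad\theta\in\mathcal T, \tag{5}$$
*whose order is $\dim\mathcal A$.*

*Proof.* We first claim that any $d+2$ elements of $\mathcal K$ that are recurrent along a common sequence are affinely dependent.

Suppose not. Then there are $d+1$ functionals, each evaluating one component of a signal at one time, that map these elements to the vertices of a nondegenerate simplex in $\mathbb R^{d+1}$. Apply the same functionals to the unforced output from the initial state $\eta(0)$. This defines a locally Lipschitz map from an open subset of $\mathbb R^d$ into $\mathbb R^{d+1}$, so its image has measure zero. By Lemma 1 the image contains the simplex, a contradiction.

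Now fix $\mu\in\mathcal K$. Its shifts belong to $\mathcal K$, as one sees by shifting $W$, and they are recurrent along the same sequence as $\mu$. By the claim they span a finite-dimensional space. On this space $S_t$ is a continuous one-parameter group, bounded in the supremum norm. Its generator is therefore diagonalizable over $\mathbb C$ with imaginary eigenvalues, and $\mu(t)=(S_t\mu)(0)$ is a trigonometric polynomial.

Finitely many trigonometric polynomials are always recurrent along a common sequence, by simultaneous Diophantine approximation. So the claim applies to any $d+2$ elements of $\mathcal K$, which proves the first statement.

For the converse, the free response of (5) from the state $\theta$ is the signal $a+\theta$. Along any two solutions, $\frac12\|\theta-\theta'\|^2$ has derivative $(\lambda-\lambda')^\top(v-v')$. ∎

In particular, at most $\lfloor d/2\rfloor$ positive frequencies occur in $\mathcal K$. A passive internal model cannot adapt to a frequency that ranges over an interval. The theorem also decides when the controllers required in [1] exist.

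**Corollary 1.** *Let $\mathcal U$ be a nonempty family of signals with values in $\mathcal R(B\otimes I)$. The following are equivalent.*

1. *There are edge controllers of finite order such that each $u\in\mathcal U$ equals $(B\otimes I)\mu$, where $\mu_k$ is a steady state at which controller $k$ is passive.*
2. *$\mathcal U$ is contained in a harmonic space.*

*Any controllers as in statement 1 can be replaced by controllers (5) of no larger order.*

*Proof.* Products of harmonic spaces, and their images under constant matrices, are harmonic. Theorem 1 therefore gives $1\Rightarrow2$ and the last statement. For $2\Rightarrow1$, take $\mu=(B^\dagger\otimes I)u$, where $B^\dagger$ is the pseudo-inverse. ∎

### 2.2 Discussion: the hypotheses

Adding $\gamma|v|^2$ to the right-hand side of (4) does not enlarge the class of signals, because it amounts to replacing $\psi$ by $\psi+\gamma v$. On the other hand, neither the Lipschitz assumption nor the growth of $W$ can simply be dropped.

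**Example 1.** Let $\zeta\in\mathbb R^2$ rotate at constant speed, and let $h$ be any Lipschitz function with $|h|\le\frac12$. The discontinuous controller $\lambda=h(\zeta)+\operatorname{sign}v$ satisfies (4) at every free response with $W=|\zeta|^2$. The locally Lipschitz controller
$$\dot\kappa=\min\{1,e^\kappa|v|\},\qquad\lambda=h(\zeta)+e^\kappa v$$
satisfies (4) with $W=e^{-\kappa}$, which is not radially unbounded. Indeed,
$$(\lambda-\mu)v\ge e^\kappa v^2-|v|\ge-\min\{e^{-\kappa},|v|\}=\dot W .$$
In both cases $h(\zeta(t))$ can have infinitely many harmonics.

## 3 Lossless internal models

Nonlinearity does not produce new steady states. On a graph with cycles, however, many steady-state flows give the same node inputs, and nonlinearity can select among them.

Let $\mathcal A=a+\mathcal T$ be a harmonic space, and let $J:\mathcal A\to\mathbb R$ be $C^2$, strongly convex and shift invariant. The *best-response controller* for $(\mathcal A,J)$ is
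$$\dot\theta=D\theta+C^*v,\qquad\lambda=C\beta(\theta),\qquad\beta(\theta)=\arg\max_{f\in\mathcal A}\{\langle\theta,f\rangle-J(f)\}. \tag{6}$$
Its state $\theta\in\mathcal T$ can be read as a price forecast. The controller computes the most profitable waveform and applies its current value.

**Definition 3.** A controller with output $\lambda=\psi(\eta)$ is *lossless* if there is a $C^1$ function $W(\eta,\eta')\ge0$ that vanishes for $\eta=\eta'$, tends to infinity with $|\eta|$ uniformly for bounded $\eta'$, and satisfies
$$\frac{\partial W}{\partial\eta}\phi(\eta,v)+\frac{\partial W}{\partial\eta'}\phi(\eta',0)=(\psi(\eta)-\psi(\eta'))^\top v\qquad\text{for all }\eta,\eta',v. \tag{7}$$

A lossless controller is steady-state passive, and it remains so when $v$ is added to its output. Only one of the two trajectories in (7) is forced, so incremental passivity is not required.

**Proposition 1.** *The controller (6) is lossless, and its set of steady states is $\mathcal A$.*

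*Proof.* The gradient $\nabla J:\mathcal A\to\mathcal T$ is a $C^1$ diffeomorphism with inverse $\beta$. Shift invariance gives $\beta(S_t\theta)=S_t\beta(\theta)$, so the free response from $\theta$ is $\beta(\theta)$.

Let $\Psi(\theta)$ be the maximum in (6). It is shift invariant, and $\nabla\Psi=\beta-a$. Set
$$W(\theta,\theta')=\Psi(\theta)+J(\beta(\theta'))-\langle\theta,\beta(\theta')\rangle. \tag{8}$$
This function is $C^1$, nonnegative, and zero for $\theta=\theta'$. Testing the maximum with $f=\beta(\theta')+\theta/\|\theta\|$ gives $W\ge\|\theta\|-\text{const}$ for bounded $\theta'$.

Let $\theta'$ be unforced, with output $\lambda'$. The three terms of (8) have derivatives $(\lambda-a)^\top v$, $0$ and $-(\lambda'-a)^\top v$. Their sum gives (7). ∎

Apart from the smoothness and strong convexity of $J$, this construction is the only one.

**Theorem 2.** *Consider a lossless controller of order $d$ that has a free response. Suppose any two states can be steered to a common state in the same amount of time. Then there are a harmonic space $\mathcal A=a+\mathcal T$ of dimension at most $d$, a $C^1$ map $\theta:\mathbb R^d\to\mathcal T$, and a proper, convex, shift-invariant function $J:\mathcal A\to\mathbb R\cup\{+\infty\}$ such that, along every trajectory,*
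$$\dot\theta=D\theta+C^*v,\qquad\lambda=C\mu,\qquad\mu\in\arg\max_{f\in\mathcal A}\{\langle\theta,f\rangle-J(f)\}.$$
*Here $\mu$ is the free response from the current state.*

The proof is given in the appendix.

## 4 Output agreement for a class of polynomial systems

Consider the incrementally passive scalar nodes
$$\dot x_i=-g_i(x_i)+u_i+w_i,\qquad y_i=x_i, \tag{9}$$
where each $g_i$ is a strictly increasing polynomial and $w_i\in\operatorname{span}\{\cos t,\sin t\}$. Write $\bar g$ and $\bar w$ for the averages over the nodes.

**Proposition 2.** *Suppose $\bar w\not\equiv0$. The following are equivalent.*

1. *For some steady-state passive controllers of finite order, the closed loop (2), (9) has a bounded solution that reaches output agreement.*
2. *All $g_i$ are affine, or all differences $g_i-g_j$ are constant.*

*In that case, controllers of order three achieve agreement from every initial condition.*

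*Proof.* A trajectory in agreement satisfies
$$\dot x=-\bar g(x)+\bar w. \tag{10}$$
Large intervals are forward invariant, so (10) has a $2\pi$-periodic solution $x^w$. It is the only solution bounded on $\mathbb R$. Indeed, $\bar g$ is strictly increasing, so the distance between two distinct bounded solutions would grow at least linearly in backward time. The corresponding inputs are
$$u_i^w=(g_i-\bar g)(x^w)+\bar w-w_i .$$

*$2\Rightarrow1$.* In both cases the components of $\mu=B^\dagger u^w$ lie in $\operatorname{span}\{1,\cos t,\sin t\}$. Use (5) for this space on every edge, and add $v_k$ to its output. The function
$$\tfrac12|x-\mathbf 1x^w|^2+\tfrac12\sum_k\|\theta_k-S_t\mu_k\|^2$$
has derivative at most $-|v|^2$. Solutions are therefore bounded, and $v\to0$ by Barbalat's lemma.

*$1\Rightarrow2$.* Adjoin the phase of $w$ to the state. The $\omega$-limit set of the given solution is compact and invariant, so it contains a recurrent orbit. On this orbit $v=0$, the controller outputs are steady states, and $u$ is a shift of $u^w$. By Theorem 1, $u^w$ is a trigonometric polynomial.

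Suppose statement 2 fails. Then $h=g_i-\bar g$ is nonconstant for some $i$. Also $\deg\bar g\ge3$, because all $g_i$ have odd degree and positive leading coefficient. The function $q=h(x^w)$ is a trigonometric polynomial.

We show that $x^w$ is entire. On the disc of convergence of its Taylor series at $0$, both (10) and $h(x^w)=q$ hold. If the radius were finite, $q$ would be bounded on the disc, and hence so would $x^w$. Cauchy's existence theorem for (10) would then continue $x^w$ to a disc of fixed radius about every point of that disc. This is impossible, since the boundary contains a singular point.

Thus $x^w$ is entire and $2\pi$-periodic, and $h(x^w)=q$ gives $|x^w(t)|\le c_1e^{c_2|\operatorname{Im}t|}$. So $x^w$ is a Laurent polynomial in $e^{it}$. Its degree $N$ is at least one because $\bar w$ is nonconstant. Then $\bar g(x^w)$ has degree at least $3N$, whereas $\bar w-\dot x^w$ has degree at most $N$. This contradicts (10). ∎

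The obstruction is passivity alone. For each fixed $w$, the input $u^w$ is a smooth function of the phase, so an internal model of order two exists.

## 5 Relation to known results

### 5.1 Linear and nonlinear internal models

Trigonometric polynomials are classically the signals of *linear* internal models [9]. Linear models are the usual choice in passivity-based regulation [2, 13, 14]. Without passivity, nonlinear internal models exist under mild conditions [10]. Bin, Astolfi and Marconi [11] give a problem for which no smooth finite-dimensional regulator is robust to arbitrary small continuous perturbations of the plant. Theorem 1 is a different obstruction, since it applies to a single, exactly known signal.

For the Euclidean storage function $\frac12|\eta-\eta'|^2$, the unforced controller generates a contraction semigroup. Its harmonic behavior on $\omega$-limit sets then follows from Dafermos and Slemrod [8]. That argument relies on Hilbert space geometry. Theorem 1 uses the input of the controller instead, and needs no metric or convexity property of $W$. The scarcity of incrementally passive state-space models is discussed in [12].

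Lemma 1 is a dynamical analogue of the convexity of the values of a maximal monotone operator [15]. For constant reference signals, the fact that passivity passes to convex combinations is noted in [7].

### 5.2 Constant disturbances

When $\mathcal A$ consists of constants, (6) is an integrator followed by a monotone map, and (8) is the Bregman storage function of [6, 4, 1]. Networks of such couplings are known to solve static network optimization problems [4, 5]. The same system is continuous-time follow-the-regularized-leader. Cheung and Piliouras [7] show that it is lossless, and characterize lossless dynamics among those whose state is assumed to be the integral of the input.

Proposition 1 carries this construction over to waveforms. In Theorem 2 the linear dynamics is a conclusion rather than an assumption.

## 6 Time-varying optimal distribution control

Consider the inventory network of [1],
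$$\dot x=B\lambda+w(t),\qquad v=-B^\top x,$$
where the unmeasured supply and demand $w$ is a trigonometric polynomial. The flows do not affect the average level. We therefore set $\Delta=I-\frac1n\mathbf 1\mathbf 1^\top$ and $\xi=\Delta x$, so that
$$\dot\xi=B\lambda+\Delta w,\qquad v=-B^\top\xi. \tag{11}$$
A closed-loop solution is *balancing* if the controller state is bounded and $\xi\to0$.

The flow cost is $P(\lambda)=\sum_kP_k(\lambda_k)$. The *average cost* of a solution is $\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau P(\lambda(t))\,dt$. The following holds throughout this section.

**Assumption 1.** Each $P_k:\mathbb R\to\mathbb R$ is $C^2$, with $P_k''\ge c>0$.

Quadratic costs are treated in [1]. General convex costs are treated in [3] by a centralized controller that measures the demand. That paper leaves open a distributed design and a design without this measurement.

### 6.1 The least cost at a given order

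Choose a harmonic space $\mathcal A_k$ of scalar signals for each edge, and let $\mathcal A=\prod_k\mathcal A_k$. The function $J_k(f)=M[P_k(f)]$ is $C^2$, strongly convex and shift invariant on $\mathcal A_k$. Put $J(\mu)=\sum_kJ_k(\mu_k)$ and
$$J_{\mathcal A}(w)=\min\{J(\mu):\ \mu\in\mathcal A,\ B\mu+\Delta w=0\}, \tag{12}$$
with value $+\infty$ if the problem is infeasible.

Let $\beta_k$ be the best response for $(\mathcal A_k,J_k)$, and consider the couplings
$$\dot\theta_k=D\theta_k+C^*v_k,\qquad\lambda_k=C\beta_k(\theta_k)+v_k,\qquad\theta_k|_{t=0}=0. \tag{13}$$
They are steady-state passive and have orders $\dim\mathcal A_k$. Edge $k$ uses only its own cost and the difference of the two adjacent inventory levels.

**Theorem 3.** *Let Assumption 1 hold, and let $w$ range over trigonometric polynomials.*

1. *If (12) is feasible, with minimizer $\mu^w$, then for every $x(0)$ the solution of (11), (13) is balancing and $\lambda(t)-\mu^w(t)\to0$. Its average cost is $J_{\mathcal A}(w)$.*
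2. *Place on each edge $k$ any steady-state passive controller of order $d_k$. There are harmonic spaces with $\dim\mathcal A_k\le d_k$, independent of $w$, such that every balancing solution has average cost at least $J_{\mathcal A}(w)$. In particular, (12) is feasible whenever such a solution exists.*

Thus a single choice of couplings (13) balances every demand that the given controllers balance, at no larger cost and with no larger order on any edge.

*Proof.* *Statement 1.* Let $\theta^w=\nabla J(\mu^w)$, and let $W_k$ be the storage function (8) of edge $k$. Set
$$U=\tfrac12|\xi|^2+\sum_kW_k(\theta_k,S_t\theta^w_k).$$
Since $\dot\xi=B(\lambda-\mu^w)$, Proposition 1 gives
$$\dot U=-v^\top(\lambda-\mu^w)+(\lambda-v-\mu^w)^\top v=-|v|^2 .$$
The solution is therefore bounded, and $v\to0$ by Barbalat's lemma. As $\xi\perp\mathbf 1$ and the graph is connected, $\xi\to0$. Since $\dot\xi$ is Lipschitz in time, also $\dot\xi\to0$.

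It remains to identify the limiting flow. Let
$$\mathcal Z=\Big\{f\in\prod_k\mathcal T_k:\ Bf=0\Big\}$$
be the space of circulations. It is invariant under $D$, hence so is its orthogonal complement $\mathcal Z^\perp$ in $\prod_k\mathcal T_k$. For $f\in\mathcal Z$ we have $\langle C^*v,f\rangle=-\xi^\top Bf(0)=0$. So the state $\theta$, which starts at zero, stays in $\mathcal Z^\perp$. Also $\theta^w\in\mathcal Z^\perp$, by optimality of $\mu^w$.

For any $\vartheta\in\mathcal Z^\perp$, the identity $\nabla J(\beta(\vartheta))=\vartheta$ shows that $\beta(\vartheta)$ is the unique minimizer of $J$ on $\beta(\vartheta)+\mathcal Z$. Hence $\vartheta\mapsto B\beta(\vartheta)$ is injective on $\mathcal Z^\perp$.

Take any $t_j\to\infty$. Along a subsequence, the states at times $t_j$ converge to some $\vartheta_1\in\mathcal Z^\perp$, and $S_{t_j}\theta^w\to\vartheta_2\in\mathcal Z^\perp$. Because $v\to0$, for every $s\in\mathbb R$,
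$$\lambda(t_j+s)\to\beta(\vartheta_1)(s),\qquad\mu^w(t_j+s)\to\beta(\vartheta_2)(s).$$
Now $\dot\xi\to0$ gives $B\beta(\vartheta_1)=B\beta(\vartheta_2)$, so $\vartheta_1=\vartheta_2$. Since the sequence was arbitrary, $\lambda-\mu^w\to0$.

*Statement 2.* By Theorem 1, choose $\mathcal A_k$ of dimension at most $d_k$ containing all steady states of controller $k$. The closed loop is an autonomous finite-dimensional system with state $(S_tw,\xi,\eta)$.

Take a balancing solution and times $\tau_j\to\infty$ that realize its average cost. A subsequence of its occupation measures on $[0,\tau_j]$ converges to an invariant probability measure $\sigma$ on its $\omega$-limit set. On that set $\xi=0$, and the average cost equals $\int P(\lambda)\,d\sigma$.

By Poincaré's theorem, $\sigma$-almost every point $(\tilde w,0,\tilde\eta)$ is recurrent. The flow $\tilde\mu$ along its orbit consists of steady states, so $\tilde\mu\in\mathcal A$ and $B\tilde\mu+\Delta\tilde w=0$. By (1), some shifts $S_{s_j}\tilde w$ converge to $w$. A subsequence of $S_{s_j}\tilde\mu$ then converges to a feasible point of (12) with the same value of $J$. Hence $J(\tilde\mu)\ge J_{\mathcal A}(w)$.

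Invariance of $\sigma$, Fubini's theorem and dominated convergence give
$$\int P(\lambda)\,d\sigma=\int J(\tilde\mu)\,d\sigma\ge J_{\mathcal A}(w).\qquad∎$$

### 6.2 Exactly optimal routing

The objective in [1, 3] is to track the instantaneous optimum $\Lambda(w(t))$, where for $b\in\mathbb R^n$
$$\Lambda(b)=\arg\min\{P(\lambda):\ B\lambda+\Delta b=0\}.$$
A feasible flow $\lambda$ is optimal exactly when $\nabla P(\lambda)\in\mathcal R(B^\top)$. We need the following standard cut estimate.

**Lemma 2.** *The map $\Lambda$ is globally Lipschitz.*

*Proof.* Let $\delta=\Lambda(b)-\Lambda(b')$, and write $\nabla P(\Lambda(b))-\nabla P(\Lambda(b'))=B^\top\zeta$. Each $\delta_l$ has the sign of $(B^\top\zeta)_l$.

If $\delta_k\ne0$, let $\chi$ be the indicator vector of a superlevel set of $\zeta$ that separates the ends of edge $k$. Every term of $\chi^\top B\delta=\sum_l(B^\top\chi)_l\delta_l$ is nonnegative, and the $k$th term is $|\delta_k|$. Hence $|\delta_k|\le|\chi^\top\Delta(b-b')|$. ∎

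Fix frequencies $\omega_1,\dots,\omega_n>0$, not necessarily distinct, and a bound $r\in(0,\infty]$. Let $\mathcal W_r$ be the family of demands
$$w_i(t)=b_i+\alpha_i\cos(\omega_it+\varphi_i),\qquad|b_i|+|\alpha_i|<r.$$

**Theorem 4.** *Under Assumption 1, the following are equivalent.*

1. *Some steady-state passive controller of finite order, with input $v\in\mathbb R^m$ and output $\lambda\in\mathbb R^m$, has for every $w\in\mathcal W_r$ a balancing solution with $\lambda(t)-\Lambda(w(t))\to0$. Communication between edges is allowed.*
2. *For some harmonic spaces $\mathcal A_k$, the couplings (13) achieve this for every $w\in\mathcal W_r$ and every $x(0)$.*
3. *The map $\Lambda$ is polynomial on $(-r,r)^n$.*

*If $r=\infty$, or if all $P_k$ are real analytic, these are also equivalent to:*

4. *$P_k$ is a quadratic polynomial for every edge $k$ that lies on a cycle.*

*Proof.* *$1\Rightarrow3$.* Given $w\in\mathcal W_r$, choose $t_j\to\infty$ with $S_{t_j}w\to w$. As in Lemma 1, a subsequence of $S_{t_j}\eta$ converges to a bounded unforced solution. Its output is $\Lambda(w(\cdot))$, which is recurrent. By Theorem 1, all these signals lie in one harmonic space, so their frequencies are bounded by some $\bar\omega$.

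Fix $i$, a number $0<\rho<r$, and $b\in(-r,r)^n$ with $b_i=0$. The trigonometric polynomial $\Lambda(b+\rho\cos(\omega_it)e_i)$ is even and $2\pi/\omega_i$-periodic. It is therefore a polynomial in $\cos\omega_it$ of degree at most $\bar\omega/\omega_i$. Thus $\Lambda$ is a polynomial of uniformly bounded degree in each variable separately. Lagrange interpolation in one variable after another shows that it is a polynomial on the cube.

*$3\Rightarrow2$.* Let every $\mathcal A_k$ be the span of the sinusoids with frequencies $\sum_i\ell_i\omega_i$, where $\ell\in\mathbb Z^n$ and $\sum_i|\ell_i|\le\deg\Lambda$. Then $\Lambda(w(\cdot))\in\mathcal A$. This flow is optimal at every instant, so it is the minimizer of (12). Apply Theorem 3.

*$2\Rightarrow1$.* Stack the couplings and add their storage functions.

*$4\Rightarrow3$.* The constraint fixes the flow on each bridge as a linear function of $b$. The other flows solve a strictly convex quadratic program with linear equality constraints. Hence $\Lambda$ is affine.

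*$3\Rightarrow4$.* Under either additional hypothesis, $\Lambda$ is polynomial on all of $\mathbb R^n$. In the analytic case this holds because $\Lambda$ is analytic, by the implicit function theorem. By Lemma 2, $\Lambda$ is affine. With $\gamma_l=(P_l')^{-1}$, its image
$$\Gamma=\{\lambda:\nabla P(\lambda)\in\mathcal R(B^\top)\}=\big\{\big(\gamma_l((B^\top\zeta)_l)\big)_{l}:\ \zeta\in\mathbb R^n\big\}$$
is therefore an affine subspace.

Let edge $k$, with ends $i$ and $j$, lie on a cycle. Then $e_k\notin\mathcal R(B^\top)$, so no two distinct points of $\Gamma$ differ only in coordinate $k$. Hence $\Gamma$ has a normal vector $\nu$ with $\nu_k\ne0$, and
$$\sum_l\nu_l\,\gamma_l((B^\top\zeta)_l)\quad\text{is independent of }\zeta .$$
Since the graph is simple, only the $k$th term depends on both $\zeta_i$ and $\zeta_j$. A mixed difference in these two variables gives
$$\gamma_k(z+s+t)-\gamma_k(z+s)-\gamma_k(z+t)+\gamma_k(z)=0\qquad\text{for all }z,s,t.$$
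As $\gamma_k$ is continuous, it is affine. Hence $P_k$ is quadratic. ∎

When exact routing is impossible, the loss is governed by the harmonics that are left out.

**Corollary 2.** *Suppose in addition that $P_k''\le L$ for all $k$. Let all $\mathcal A_k$ equal one linear harmonic space that contains the components of $w$. Let $\Pi$ be the componentwise orthogonal projection onto this space, and let $\lambda^*=\Lambda(w(\cdot))$. Then*
$$\frac c2\|\lambda^*-\Pi\lambda^*\|^2\le J_{\mathcal A}(w)-M[P(\lambda^*)]\le\frac L2\|\lambda^*-\Pi\lambda^*\|^2 .$$
*For a fixed periodic $w$, the couplings (13) of order $2N+1$ that carry the constants and the first $N$ harmonics have excess cost $O(N^{-2})$.*

*Proof.* For feasible $\mu$, the vector $\mu(t)-\lambda^*(t)\in\mathcal N(B)$ is orthogonal to $\nabla P(\lambda^*(t))$. By Taylor's theorem, $J(\mu)-M[P(\lambda^*)]$ lies between $\frac c2\|\mu-\lambda^*\|^2$ and $\frac L2\|\mu-\lambda^*\|^2$. The signal $\Pi\lambda^*$ is the point of $\mathcal A$ closest to $\lambda^*$, and it is feasible because $\Pi$ commutes with $B$. This proves both bounds. The last statement is the Fourier tail estimate for the Lipschitz periodic function $\lambda^*$. ∎

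### 6.3 Example

Let $P_k(\lambda)=\frac12\lambda^2+\frac14\lambda^4$ and $\mathcal A_k=\operatorname{span}\{\cos t,\sin t\}$ on every edge. For a sinusoid $f$ of amplitude $\rho$, we have $\nabla J_k(f)=(1+\frac34\rho^2)f$. In the coordinates $\theta_k=\eta_1\cos+\eta_2\sin$, the coupling (13) is
$$\dot\eta_1=\eta_2+2v_k,\qquad\dot\eta_2=-\eta_1,\qquad\lambda_k=\frac{\eta_1}{1+\frac34\rho^2}+v_k,\qquad\rho+\tfrac34\rho^3=|\eta| .$$
By Theorem 3, it balances every sinusoidal demand of frequency one and converges to the cheapest flow of that frequency. If the graph has a cycle, Theorem 4 shows that no steady-state passive controller of finite order routes all of $\mathcal W_r$ optimally, however small $r$ is.

## 7 Conclusions

In the finite-dimensional, locally Lipschitz setting with radially unbounded storage, the recurrent steady states of passive internal models are exactly those of affine ones. Nonlinearity remains useful for choosing among these steady states, and in inventory networks the best-response couplings make the best possible choice.

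The results have definite limits. Passivity is required for every input $v$, as in [1]. A centralized controller that is passive only for $v\in\mathcal R(B^\top)$ may add arbitrary circulations and is not covered. The optimality of (13) uses its initialization, although balancing does not. Capacity constraints are not treated. Finally, we do not know whether statement 3 of Theorem 4 forces $\Lambda$ to be affine on the cube when $r$ is finite and the costs are not analytic.

## Appendix

### Proof of Theorem 2

*Step 1: every unforced output is a steady state.* By (7), $W$ is constant along pairs of unforced solutions. One such solution is bounded on $\mathbb R$, so by the growth of $W$ all of them are. Let $\Phi_t$ be the unforced flow and $\mu(\eta)$ the free response from $\eta$.

If $W(\eta,\eta')=0$, then $W$ has a minimum there and its derivatives vanish. So (7) gives $\psi(\eta)=\psi(\eta')$. Since $W$ remains zero along the flow, $\mu(\eta)=\mu(\eta')$.

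Given $\eta$, choose $s_j$ such that $\Phi_{s_j}\eta$ converges and $t_j=s_{j+1}-s_j\to\infty$. Then
$$W(\Phi_{t_j}\eta,\eta)=W(\Phi_{s_{j+1}}\eta,\Phi_{s_j}\eta)\to0 .$$
Every limit point of $\Phi_{t_j}\eta$ thus has free response $\mu(\eta)$, which is therefore recurrent.

By Theorem 1, the affine hull $\mathcal A=a+\mathcal T$ of the free responses is a harmonic space of dimension at most $d$. The map $\mu:\mathbb R^d\to\mathcal A$ is continuous, and $\mu(\Phi_t\eta)=S_t\mu(\eta)$.

*Step 2: an invariant measure.* Choose finitely many states $\eta_i$ whose free responses affinely span $\mathcal A$. The orbit closure of each $\eta_i$ is compact and carries an invariant probability measure. The image of this measure under $\mu$ has a closed, shift-invariant support inside the orbit closure of $\mu(\eta_i)$. By (1), that support contains $\mu(\eta_i)$.

Let $\sigma$ be the average of these measures, and define
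$$\bar\mu=\int\mu\,d\sigma,\qquad\tilde\mu=\mu-\bar\mu,\qquad Qf=\int\langle\tilde\mu,f\rangle\,\tilde\mu\,d\sigma\quad(f\in\mathcal T).$$
By invariance, $\bar\mu$ is a constant signal and $Q$ commutes with $S_t$ and $D$. By the support property, $Q$ is positive definite.

*Step 3: the linear coordinates.* Define the $C^1$ functions
$$H(\eta)=\int W(\eta,\eta')\,d\sigma(\eta'),\qquad\theta(\eta)=-Q^{-1}\int W(\eta,\eta')\,\tilde\mu(\eta')\,d\sigma(\eta').$$
Along a forced trajectory $\eta(t)$, invariance allows us to replace $\eta'$ by $\Phi_t\eta'$ in both integrals. The derivative of $W$ is then $(\lambda-\bar\mu)^\top v-\langle\tilde\mu,C^*v\rangle$, and that of $\tilde\mu$ is $D\tilde\mu$. Since $\int\tilde\mu\,d\sigma=0$, we obtain
$$\dot H=(\lambda-\bar\mu)^\top v,\qquad\dot\theta=D\theta+Q^{-1}QC^*v=D\theta+C^*v. \tag{14}$$

*Step 4: the cost.* By (7) and (14), the function
$$K(\eta,\eta')=W(\eta,\eta')-H(\eta)+\langle\theta(\eta),\tilde\mu(\eta')\rangle$$
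is constant in time when $\eta$ is forced arbitrarily and $\eta'$ is unforced. Steering two states to a common state in equal time shows that $K$ does not depend on $\eta$. Since $W\ge0$ vanishes on the diagonal, the function
$$\eta\mapsto\langle\theta(\eta),\tilde\mu(\eta')\rangle-H(\eta)=K-W(\eta,\eta')$$
attains its maximum at $\eta=\eta'$.

For $f\in\mathcal A$, define
$$J(f)=\sup_\eta\{\langle\theta(\eta),f-\bar\mu\rangle-H(\eta)\}.$$
This function is convex. It is shift invariant because (14) gives $\theta(\Phi_t\eta)=S_t\theta(\eta)$ and $H(\Phi_t\eta)=H(\eta)$. For $f=\mu(\eta)$ the supremum is finite and attained at $\eta$. Consequently, for every $f\in\mathcal A$,
$$J(f)\ge\langle\theta(\eta),f-\bar\mu\rangle-H(\eta)=J(\mu(\eta))+\langle\theta(\eta),f-\mu(\eta)\rangle .$$
So $\mu(\eta)$ maximizes $\langle\theta(\eta),f\rangle-J(f)$, and $\lambda=\psi(\eta)=C\mu(\eta)$. ∎
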